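# Tight approximation factors for robust transshipment under consistent flow constraints when goods can be returned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust transshipment under consistent flow constraints on networks in which goods can be sent back. On acyclic digraphs, even feasibility is known to be $\mathcal{NP}$-complete. We call a network $\beta$-returnable if every free arc has a free return path that is at most $\beta$ times as expensive. Two-way networks satisfy this with $\beta=1$.

We determine the best approximation factor that is achievable in polynomial time on these networks. It is $2+\beta$ in general, unless $\mathcal{NP}=\mathcal{ZPP}$. It is $(3+\beta)/2$ for a unique source and a unique sink, unless $\mathcal P=\mathcal{NP}$. For two-way networks, the thresholds are therefore $3$ and $2$. We also determine the threshold for the mean cost of $k$ scenarios and the integrality gap of the continuous relaxation. The lower bounds follow by a reduction from Label Cover that is based on a lattice with one edge direction per scenario.

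## 1 Introduction

Büsing, Koster, and Schmitz [3] introduce the *robust transshipment problem under consistent flow constraints* (RobT≡). For each of finitely many demand scenarios, an integral flow is to be chosen in an uncapacitated network. The flows must coincide on the fixed arcs, which model transports contracted in advance. The largest scenario cost is minimized. They ask whether the absence of capacities makes the problem tractable, and show that feasibility remains $\mathcal{NP}$-complete on acyclic digraphs. Hence, no approximation guarantee is possible in general, unless $\mathcal P=\mathcal{NP}$.

All digraph classes analyzed in [3] are acyclic, and the hardness proof depends on this. A scenario with a single unit of supply limits the flow on every fixed arc to one only because no unit can come back. In a road network, however, an excess delivery can be returned at a price. This leads to the following question: *how well can the RobT≡ problem be solved if goods can be returned?* The question is specific to the uncapacitated problem, since capacities could simply close all return arcs.

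Our main contribution is an exact answer in terms of the factor $\beta\ge1$ by which returning may be more expensive than shipping. For $k$ scenarios, let
$$\alpha_k:=1+(1+\beta)\Big(1-\frac1k\Big).$$
Each factor in the following table is achieved in polynomial time, and none can be lowered by any constant $\varepsilon>0$.

| Setting | Factor | Two-way networks | Optimal unless |
|---|---|---|---|
| arbitrary scenarios | $2+\beta$ | $3$ | $\mathcal{NP}=\mathcal{ZPP}$ |
| unique source and unique sink | $(3+\beta)/2$ | $2$ | $\mathcal P=\mathcal{NP}$ |
| $k\ge2$ scenarios, mean cost | $\alpha_k$ | $3-2/k$ | $\mathcal{NP}=\mathcal{ZPP}$ |

In addition, the integrality gap of the continuous relaxation is exactly $2+\beta$. The algorithms are simple, and most of the work lies in showing that they cannot be improved.

The paper is structured as follows. Section 2 discusses related work, and Section 3 introduces the notation. Section 4 presents the algorithms. Section 5 proves the matching lower bounds, and Section 6 concludes.

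## 2 Related work

Consistent flow constraints originate in the capacitated model of Büsing et al. [2]. For the uncapacitated model, they complement the hardness result above by weak $\mathcal{NP}$-hardness on series-parallel digraphs and by exact algorithms for several subclasses [3]. One of these algorithms handles a unique source and a unique sink with two shortest paths. They also observe that the continuous relaxation need not have an integral optimum. We are not aware of an earlier approximation guarantee or of an earlier bound on the integrality gap for returnable networks.

Equal flow requirements within a single scenario go back to Sahni [11], and Meyers and Schulz [10] prove strong inapproximability results for them. Kasperski and Zieliński [9] prove lower bounds for min-max network problems in which the arc costs depend on the scenario. Here, only the balances do. Two-stage placement of supply in a metric space is studied under other uncertainty models by El Housni et al. [5] and by Foussoul and Goyal [7].

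We use several known ideas. Planning for one scenario and repairing the plan for the others, as in Algorithm 1, is the principle behind the hub heuristics of Bandelt et al. [1] and the boosted sampling of Gupta et al. [8]. Our reductions start from Feige's multi-prover system [6]. Selecting an assignment by a single unit of flow through a chain of parallel paths already occurs in [3]. The union bound in Lemma 5 is related to the subsampling of Label Cover by Dinitz et al. [4].

## 3 Definition & notations

Let $G=(V,A)$ be a digraph whose arcs are partitioned into *fixed arcs* $A^{\rm fix}$ and *free arcs* $A^{\rm free}$, with cost $c:A\to\mathbb Z_{\ge0}$. For $x:A\to\mathbb R$, we write $c(x)=\sum_a c(a)x(a)$ and denote the positive and negative parts of $x$ by $x^+,x^-\geq 0$. The *divergence* of $x$ at a vertex is its outflow minus its inflow. A *flow* is a non-negative function on the arcs. We write $[k]=\{1,\dots,k\}$ and $\mathbb 1_v$ for a unit vector.

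The scenarios are $\lambda\in[k]$, with integral balances $b^\lambda$ that sum to zero. A *robust flow* $\boldsymbol f=(f^1,\dots,f^k)$ consists of integral flows $f^\lambda$ with divergence $b^\lambda$ that agree on every fixed arc. Without the integrality requirement, we speak of a *fractional* robust flow. The *cost* and the *mean cost* are
$$c(\boldsymbol f)=\max_{\lambda}c(f^\lambda),\qquad \bar c(\boldsymbol f)=\frac1k\sum_\lambda c(f^\lambda).$$

**Definition 1** (RobT≡ problem [3])**.** Given a network $(G,c,\boldsymbol b)$, find a robust flow $\boldsymbol f$ that minimizes $c(\boldsymbol f)$.

The network has a *unique source* $s$ and a *unique sink* $t$ if $b^\lambda=d_\lambda(\mathbb 1_s-\mathbb 1_t)$ with $d_\lambda>0$ for all $\lambda$.

**Definition 2** (Returnable network)**.** Let $\beta\ge1$. A network is *$\beta$-returnable* if for every free arc $a=(v,w)$ there is a $(w,v)$-path of free arcs with cost at most $\beta c(a)$. It is a *two-way network* if every arc has a reverse arc of the same type and cost.

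**Example 1.** Join $s$ and $t$ in both directions by a fixed arc of cost $0$ and a free arc of cost $1$. Let $d_1=1$ and $d_2=3$. If nothing is returned, the fixed arcs deliver at most one unit, and the cost is at least $2$. An optimal robust flow delivers two units by contract, returns one in the first scenario, and adds one in the second. Its cost is $1$.

We use the standard *conformal decomposition*. Every integral $x:A\to\mathbb Z$ is a sum of unit flows along paths and cycles of the underlying undirected graph. The paths lead from vertices of positive divergence to vertices of negative divergence. An arc is traversed forward only if $x(a)>0$, and backward only if $x(a)<0$.

**Lemma 1.** *In a $\beta$-returnable network, let $x:A\to\mathbb R$ vanish on the fixed arcs and have integral divergence. Then there is an integral flow in $G-A^{\rm fix}$ with the same divergence and with cost at most $c(x^+)+\beta c(x^-)$.*

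*Proof.* Start with $x^+$, and send $x^-(a)$ units along the return path of every arc $a$. This flow has the required divergence and cost. The integrality theorem for minimum cost flows completes the proof. ∎

## 4 Algorithms for returnable networks

In both algorithms, scenario $\lambda$ uses a *common flow* in $G$ plus a *correction* in $G-A^{\rm fix}$. The consistent flow constraints then hold automatically.

### 4.1 Multiple sources & multiple sinks networks

**Algorithm 1**

*Input:* A $\beta$-returnable network.
*Output:* A robust flow, if one exists.
*Method:*

1. For every $\mu\in[k]$, compute a minimum cost integral flow $y_\mu$ in $G$ with divergence $b^\mu$.
2. For all $\lambda,\mu\in[k]$, compute a minimum cost integral flow $h^\lambda_\mu$ in $G-A^{\rm fix}$ with divergence $b^\lambda-b^\mu$.
3. If one of these flows does not exist, report infeasibility. Otherwise, return the best of the $k$ candidates $(y_\mu+h_\mu^\lambda)_{\lambda\in[k]}$ for the chosen objective.

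**Theorem 1.** *Let $\boldsymbol g$ be any fractional robust flow in a $\beta$-returnable network. In polynomial time, Algorithm 1 finds a robust flow with cost at most $(2+\beta)c(\boldsymbol g)$, or one with mean cost at most $\alpha_k\bar c(\boldsymbol g)$, depending on the chosen objective.*

*Proof.* We have $c(y_\mu)\le c(g^\mu)$ and $c(h^\mu_\mu)=0$. Lemma 1, applied to $g^\lambda-g^\mu$, shows that $h^\lambda_\mu$ exists and that $c(h_\mu^\lambda)\le c(g^\lambda)+\beta c(g^\mu)$. Thus, every candidate costs at most $(2+\beta)c(\boldsymbol g)$. The mean cost of candidate $\mu$ is at most
$$c(g^\mu)+\frac1k\sum_{\lambda\ne\mu}\big(c(g^\lambda)+\beta c(g^\mu)\big).$$
The average of this bound over $\mu$ is $\alpha_k\bar c(\boldsymbol g)$. ∎

### 4.2 Special case of unique source & unique sink networks

Let $d_1\le\dots\le d_k$. If $d_1=d_k$, a shortest path is optimal, so we assume $\Delta:=d_k-d_1\ge1$. Let $\operatorname{dist}$ and $\operatorname{dist}'$ denote distances in $G$ and in $G-A^{\rm fix}$, respectively. In a feasible instance, $\operatorname{dist}'(s,t)$ and $\operatorname{dist}'(t,s)$ are finite by Lemma 1.

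For a vertex $v$ and an integer $d$ with $d_1\le d<d_k$, we define two candidates. In both, the common flow sends $d$ units from $s$ to $t$ and takes one further unit part of the way. All transports use shortest paths.

In the *first candidate*, the further unit goes from $s$ to $v$. A scenario with $d_\lambda\le d$ returns it to $s$ and also returns $d-d_\lambda$ units from $t$ to $s$. A scenario with $d_\lambda>d$ forwards it to $t$ and sends another $d_\lambda-d-1$ units from $s$ to $t$. The cost is
$$
\begin{aligned}
\Phi_1(v,d)={}&d\operatorname{dist}(s,t)+\operatorname{dist}(s,v)\\
&+\max\{\operatorname{dist}'(v,s)+(d-d_1)\operatorname{dist}'(t,s),\ \operatorname{dist}'(v,t)+(d_k-d-1)\operatorname{dist}'(s,t)\}.
\end{aligned}
$$
In the *second candidate*, the further unit goes from $v$ to $t$. It is returned from $t$ to $v$ if $d_\lambda\le d$, and it is supplied from $s$ to $v$ otherwise. The other corrections are unchanged. The cost is
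$$
\begin{aligned}
\Phi_2(v,d)={}&d\operatorname{dist}(s,t)+\operatorname{dist}(v,t)\\
&+\max\{\operatorname{dist}'(t,v)+(d-d_1)\operatorname{dist}'(t,s),\ \operatorname{dist}'(s,v)+(d_k-d-1)\operatorname{dist}'(s,t)\}.
\end{aligned}
$$

**Algorithm 2**

*Input:* A feasible $\beta$-returnable network with unique source $s$, unique sink $t$, and $d_1<d_k$.
*Output:* A robust flow.
*Method:*

1. Compute shortest paths from $s$ and to $t$ in $G$, and from and to both $s$ and $t$ in $G-A^{\rm fix}$.
2. For every vertex $v$, minimize $\Phi_1(v,d)$ and $\Phi_2(v,d)$ over $d$.
3. Return the cheapest candidate.

**Theorem 2.** *Algorithm 2 is a $(3+\beta)/2$-approximation algorithm. It determines the cheapest candidate with six shortest path computations and $\mathcal O(|V|)$ further arithmetic operations.*

*Proof.* Each $\Phi_i(v,\cdot)$ is the maximum of two affine functions, which gives the runtime.

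Let $\boldsymbol g$ be an optimal robust flow, with cost $\mathrm{OPT}$. Decompose $g^k-g^1$ conformally into $\Delta$ unit $(s,t)$-paths and a circulation $x$. All of them use free arcs only. If $c(x)\ge0$, replace $g^k$ by $g^k-x$. Otherwise, replace $g^1$ by $g^1+x$. The new function lies arcwise between $g^1$ and $g^k$, so it is a flow, and its cost is no higher. Hence, we may assume $x=0$.

Write the $\Delta$ paths one after the other as a single list of steps. The forward steps cost at most $c(g^k)$ in total, and the backward steps at most $c(g^1)$. If there is no forward step, then $g^k\le g^1$ and
$$\Phi_1(t,d_k-1)\le c(g^k)+c(g^1-g^k)\le\mathrm{OPT}.$$

Otherwise, let $a^*$ be the first forward step at which the accumulated forward cost reaches half of its total. The parts of the list before and after $a^*$ each have forward cost at most $\mathrm{OPT}/2$. One of them also has backward cost at most $\mathrm{OPT}/2$. Call this part $q$ and the other part $p$, both viewed as functions on the arcs. Then
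$$g^k-g^1=p+\mathbb 1_{a^*}+q,\qquad c(p^+)\le \mathrm{OPT}/2,\qquad c(q^-)\le \mathrm{OPT}/2 .$$

The function $y=g^1+p$ is a flow. If $p$ precedes $a^*$, then $y$ has the divergence of the common flow of a first candidate, with $v$ the tail of $a^*$. If $p$ follows $a^*$, the same holds for a second candidate, with $v$ the head of $a^*$. The corrections of this candidate for scenarios $1$ and $k$ have the divergences of $-p$ and of $\mathbb 1_{a^*}+q$.

Each of these three divergences is positive at no more than one vertex or negative at no more than one vertex. Routing along shortest paths is therefore optimal for each of them. By Lemma 1, the candidate costs at most the larger of
$$c(y)+c(p^-)+\beta c(p^+)=c(g^1)+(1+\beta)c(p^+)$$
and
$$c(y)+c(a^*)+c(q^+)+\beta c(q^-)=c(g^k)+(1+\beta)c(q^-).$$
Both values are at most $\frac{3+\beta}{2}\mathrm{OPT}$. ∎

## 5 Complexity for returnable networks

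In Section 5.1, we construct a specific instance and derive its properties. In Section 5.2, we use it for a unique source and a unique sink, and in Section 5.3 for the general case. Throughout, $k\ge2$ and a rational $\beta\ge1$ are fixed. We allow arcs of cost $\beta$, since scaling makes all costs integral.

**Definition 3** ($r$-ary Label Cover)**.** An instance consists of a set of variables $U=U_1\,\dot\cup\cdots\dot\cup\,U_r$, a set of labels $\Sigma$, a set of routes $R$, and a set of constraints $J$. Constraint $j$ contains one variable $u_{j,i}\in U_i$ and one map $\pi_{j,i}:\Sigma\to R$ for every $i\in[r]$. Every variable occurs in exactly $D$ constraints. A labeling $\sigma:U\to\Sigma$ *strongly satisfies* $j$ if the $r$ routes $\pi_{j,i}(\sigma(u_{j,i}))$ are all equal. It *weakly satisfies* $j$ if at least two of them are equal. The instance is *$\eta$-sound* if no labeling weakly satisfies more than $\eta|J|$ constraints.

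**Theorem 3** (Feige [6, Section 2.3])**.** *For all $r\ge2$ and $\eta>0$, there are constant $D$, $\Sigma$, and $R$ for which it is $\mathcal{NP}$-hard to distinguish instances in which some labeling strongly satisfies all constraints from $\eta$-sound instances.*

In Feige's terminology, the variables are the questions to the $r$ provers and the labels are their answers. The constraints are the verifier's random strings, and the routes are the assignments to the distinguished variables.

### 5.1 Lattice instance

#### Construction of the lattice instance

Let a Label Cover instance be given. Set $\ell=r^3$ and $n=\ell^{k-1}$, and let $L$ be the smallest multiple of $\ell D$ with $L\ge2k|\Sigma|$. Put $Y=(L/\ell)^{k-1}$. We replace every constraint by $Y/D$ identical ones, so that every variable occurs in exactly $Y$ constraints. Let $m$ be the new number of constraints. Then $|U|Y=rm$, and we set
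$$N:=rnm=|U|L^{k-1}.$$

*The pattern.* A point $z\in\mathbb Z^k$ is *lower* if its coordinates sum to $0$, and *upper* if they sum to $1$. Such a point is *inner* if $0\le z_1,\dots,z_{k-1}<L$. For every lower point $z$ and every $\lambda\in[k]$, the pattern has an edge of *color* $\lambda$ from $z$ to $z+\mathbb 1_\lambda$, provided that at least one end is inner. Ends that are not inner are called *terminals*.

We group the inner points into $Y$ *cubes* according to $(\lfloor z_1/\ell\rfloor,\dots,\lfloor z_{k-1}/\ell\rfloor)$. Every cube has $n$ lower and $n$ upper points. An edge is *short* if both ends lie in the same cube, and *long* otherwise. The following properties are immediate.

- **(P1)** Every inner point lies on exactly one edge of each color. Every terminal lies on exactly one edge and inherits its color. Each color $\lambda<k$ has $L^{k-2}$ lower and $L^{k-2}$ upper terminals, and color $k$ has none.
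- **(P2)** Each color has at least $L^{k-1}$ edges. At most $L^{k-1}$ of them are short, and at most $2L^{k-1}/\ell$ are long.
- **(P3)** The coordinate $z_\lambda$ increases by one along edges of color $\lambda$ and is constant along all other edges.

*The gadgets.* The *gadget* of a variable consists of one copy of the pattern for every label in $\Sigma$. The copies share their terminals and are otherwise disjoint. Every edge becomes two opposite free arcs. A short edge costs $1$ upward, that is, from its lower to its upper end, and $\beta$ downward. A long edge costs $r^2$ in both directions.

*The columns.* A *wiring* consists, for every variable, of a bijection between the $Y$ cubes and the $Y$ constraints that contain the variable. Let $Q_{j,i}$ be the cube of $u_{j,i}$ that is assigned to $j$. *Column* $j$ consists of the cubes $Q_{j,1},\dots,Q_{j,r}$ in all copies, two vertices $s_j,t_j$, and *hubs* $h_{j,i,\rho}$ for $0\le i\le r$ and $\rho\in R$.

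A *link* is a pair of opposite fixed arcs of cost $0$. We link $s_j$ to all hubs $h_{j,0,\rho}$ and $t_j$ to all hubs $h_{j,r,\rho}$. For every $i\in[r]$ and $\sigma\in\Sigma$, let $\rho=\pi_{j,i}(\sigma)$. In copy $\sigma$ of the cube $Q_{j,i}$, we link all lower points to $h_{j,i-1,\rho}$ and all upper points to $h_{j,i,\rho}$.

*The balances.* In every scenario, $s_j$ has balance $n$ and $t_j$ has balance $-n$. In scenario $\lambda$, the lower terminals of color $\lambda$ have balance $1$ and the upper terminals of color $\lambda$ have balance $-1$. All other balances are zero.

This completes the *lattice instance*. It is $\beta$-returnable, and it is a two-way network if $\beta=1$. Its size is linear in that of the Label Cover instance when the parameters are constant.

*The merged instance.* For $k=2$, the pattern is a path from the lower terminal to the upper terminal. It alternates between upward edges of color $1$ and downward edges of color $2$. We arrange the gadgets in a row and identify the upper terminal of each gadget with the lower terminal of the next. The first lower terminal and all $s_j$ are identified to a vertex $s$. The last upper terminal and all $t_j$ are identified to a vertex $t$. Balances of identified vertices are added. The resulting *merged instance* has unique source $s$ and unique sink $t$, with supply $nm+1$ in scenario $1$ and $nm$ in scenario $2$.

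#### Properties of robust flows of the lattice instance

The three lemmas of this paragraph hold for every wiring, and for both the lattice instance and the merged instance.

**Lemma 2.** *If a labeling $\sigma$ strongly satisfies all constraints, there is a robust flow with cost at most $(1+2/r)N$.*

*Proof.* In scenario $\lambda$, send one unit upward along every edge of color $\lambda$ in copy $\sigma(u)$ of every gadget $u$. By (P1), this satisfies the terminals. Moreover, regardless of the scenario, each lower inner point of these copies emits one unit and each upper inner point receives one.

Let $\rho$ be the common route of constraint $j$. Send $n$ units from $s_j$ to $h_{j,0,\rho}$, and $n$ units from $h_{j,r,\rho}$ to $t_j$. In the selected copy of $Q_{j,i}$, send one unit from $h_{j,i-1,\rho}$ to each lower point and one unit from each upper point to $h_{j,i,\rho}$. These link flows are the same in all scenarios, and all balances are met. By (P2), each gadget costs at most $L^{k-1}(1+2r^2/\ell)$. ∎

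In this flow, the edges that serve a scenario's terminals also carry the load of the columns, and nothing moves downward. We will show that a sound instance forces almost $(1-1/k)N$ units downward in the average scenario.

Let $\kappa=k(2+\beta)$. We call a robust flow *cheap* if $\sum_\lambda c(f^\lambda)\le\kappa N$. Any other robust flow has mean cost greater than $\alpha_kN$. For an edge $e$, let $f^\lambda(e)$ denote the upward flow minus the downward flow. A cheap robust flow satisfies
$$\sum_{\lambda}\sum_{e\text{ long}}|f^\lambda(e)|\le \kappa N/r^2. \tag{1}$$
Let $B^\lambda$ be the sum of $f^\lambda(e)^-$ over all short edges. Let $B^\lambda_\mu$ and $B^\lambda[j]$ be the same sum restricted to color $\mu$ and to column $j$, respectively. Finally, set $\delta=3(\kappa+1)/r$.

**Lemma 3.** *Let $\boldsymbol f$ be a robust flow with*
$$B^\lambda+B^\mu_\lambda\ge(1-\delta)N\qquad\text{for all }\lambda\ne\mu. \tag{2}$$
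*Then $\bar c(\boldsymbol f)\ge(1-\delta)\alpha_kN$.*

*Proof.* We assign levels to the vertices. In the gadget of a variable in $U_i$, lower points have level $i-1$ and upper points have level $i$. Hub $h_{j,i,\rho}$ has level $i$, vertex $s_j$ has level $0$, and vertex $t_j$ has level $r$. In the merged instance, $s$ has level $0$, $t$ has level $r$, and the other terminals have level $0$.

Links join vertices of equal level. The total gain of level in scenario $\lambda$, summed over all units on all arcs, is $-\sum_v\operatorname{level}(v)\,b^\lambda(v)\ge rnm=N$. On a long edge, the cost is at least the gain, because levels differ by at most $r$. On a short edge, the gain is $f^\lambda(e)$ and the cost is at least $f^\lambda(e)+(1+\beta)f^\lambda(e)^-$. Consequently,
$$c(f^\lambda)\ge N+(1+\beta)B^\lambda .$$
Summing (2) over all ordered pairs gives
$$k(k-1)(1-\delta)N\le(k-1)\sum_\lambda B^\lambda+\sum_\mu B^\mu .$$
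The mean of the values $B^\lambda$ is thus at least $(1-\delta)(1-1/k)N$, and the claim follows. ∎

To establish (2), we bound the upward flow on a set $S$ of gadget edges. The *list* of a cube of a variable is the set of labels $\sigma$ such that $S$ contains a short edge of this cube in copy $\sigma$. Column $j$ is *$S$-agreeing* if there are $i\ne i'$ and labels $\sigma,\sigma'$ in the lists of $Q_{j,i}$ and $Q_{j,i'}$, respectively, with $\pi_{j,i}(\sigma)=\pi_{j,i'}(\sigma')$.

For a fixed scenario $\lambda$, we use three quantities per column:

- $F_j$ is the sum of $f^\lambda(e)^+$ over the short edges of $S$ in column $j$.
- $\theta_j$ is the net flow into the hubs $h_{j,0,\rho}$, $\rho\in R$, along their links to $s_j$.
- $\xi_j$ is the sum of $|f^\lambda(e)|$ over the long edges with an end in a cube of column $j$.

By (1), a cheap robust flow satisfies $\sum_j\xi_j\le2\kappa N/r^2$. The next lemma is proved in Appendix A.

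**Lemma 4.** *For every column $j$, the following statements hold.*

1. *We have $\theta_j+\xi_j+B^\lambda[j]\ge0$.*
2. *If $j$ is not $S$-agreeing, then $F_j\le\theta_j+\xi_j+B^\lambda[j]$.*
3. *In any case, $F_j\le r(\theta_j+\xi_j)+B^\lambda[j]$.*

### 5.2 Special case of unique source & unique sink networks

**Theorem 4.** *For every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the RobT≡ problem on $\beta$-returnable networks within $(3+\beta)/2-\varepsilon$. This holds for two scenarios with a unique source and a unique sink whose supplies differ by one unit. For $\beta=1$, it holds on two-way networks.*

*Proof.* We apply Theorem 3 with $\eta=1/r$ and build the merged instance with an arbitrary wiring. Suppose that the Label Cover instance is $\eta$-sound, and let $\boldsymbol f$ be a cheap robust flow. We prove (2).

The difference $f^1-f^2$ vanishes on the links and sends one unit from $s$ to $t$. Its conformal decomposition therefore contains an $(s,t)$-path of gadget edges. Let $S$ be the edge set of this path. The path runs through exactly one copy of every gadget and so defines a labeling. An $S$-agreeing column belongs to a constraint that this labeling weakly satisfies. Hence, at most $m/r$ columns are $S$-agreeing.

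Let $\{\lambda,\mu\}=\{1,2\}$. The path traverses color $1$ upward and color $2$ downward. Every edge $e\in S$ of color $\lambda$ thus satisfies
$$1\le f^\lambda(e)-f^\mu(e)\le f^\lambda(e)^++f^\mu(e)^-.$$
By (P2), there are at least $N$ such edges, and at most $2N/\ell\le N/r$ of them are long. At most $rn\cdot m/r=N/r$ of the short ones lie in agreeing columns. We sum over the remaining edges and apply statements 1 and 2 of Lemma 4, which gives
$$N-\frac{2N}r\le B^\mu_\lambda+\sum_{j\text{ not agreeing}}F_j\le B^\mu_\lambda+B^\lambda+\sum_j(\theta_j+\xi_j).$$
The balance at $s$ and (1) imply $\sum_j\theta_j\le N/r+1+\kappa N/r^2$. Therefore,
$$B^\lambda+B^\mu_\lambda\ge N-\frac{3N}r-1-\frac{3\kappa N}{r^2}\ge(1-\delta)N .$$

By Lemma 3, every robust flow has cost at least $(1-\delta)\alpha_2N$. If instead some labeling strongly satisfies all constraints, the optimum is at most $(1+2/r)N$ by Lemma 2. The ratio of the two bounds tends to $\alpha_2=(3+\beta)/2$ as $r$ grows. ∎

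### 5.3 Multiple sources & multiple sinks networks

For $k\ge3$, the difference of two scenario flows consists of many paths per gadget. These paths may use different copies and need not define a labeling. However, each of them starts at a terminal, and there are few edge sets of this kind. A random wiring works against all of them at once.

We call a set of gadget edges *anchored* if each of its connected components contains a terminal. The following lemma is proved in Appendix B.

**Lemma 5.** *There is an $\eta>0$, depending only on $k$, $\beta$, and $r$, with the following property. If the Label Cover instance is $\eta$-sound and the wiring is chosen uniformly at random, then with probability at least $1/2$ every anchored set $S$ with $|S|\le\kappa N$ has at most $2m/r$ agreeing columns.*

We call a wiring *good* if it satisfies this conclusion.

**Lemma 6.** *If the wiring is good, every robust flow of the lattice instance has mean cost at least $(1-\delta)\alpha_kN$.*

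*Proof.* Let $\boldsymbol f$ be cheap, and let $\lambda\ne\mu$. By Lemma 3, it suffices to prove (2).

The difference $f^\lambda-f^\mu$ vanishes on the links, and its divergence is supported on the terminals. Decompose it conformally. Let $p$ be the sum of the paths, omitting the cycles, and let $S$ be the support of $p$. The set $S$ is anchored. Since the flows are integral and every free arc costs at least $1$, we have $|S|\le c(f^\lambda)+c(f^\mu)\le\kappa N$.

By (P3), the sum of $p$ over the edges of color $\lambda$ in a gadget is the total increase of the coordinate $z_\lambda$. This sum depends only on the divergence of $p$. By (P1), we obtain the same divergence by choosing one copy, putting $1$ on its edges of color $\lambda$, and putting $-1$ on its edges of color $\mu$. The sum therefore equals the number of edges of color $\lambda$ in the pattern, which is at least $L^{k-1}$.

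Conformality gives $p(e)\le f^\lambda(e)^++f^\mu(e)^-$ for all edges $e$. Summing over all gadgets and using (1), we obtain
$$N\le\sum_{e\in S\text{ of color }\lambda}\big(f^\lambda(e)^++f^\mu(e)^-\big)\le\sum_jF_j+B^\mu_\lambda+\frac{\kappa N}{r^2}.$$
In the lattice instance, $\theta_j=n$ holds for every column. At most $2m/r$ columns are $S$-agreeing, so statements 2 and 3 of Lemma 4 yield
$$\sum_jF_j\le nm+\frac{2m}r\cdot rn+r\sum_j\xi_j+B^\lambda\le\frac{(3+2\kappa)N}r+B^\lambda .$$
Together, the last two inequalities imply (2). ∎

**Theorem 5.** *Let $k\ge2$ and $\varepsilon>0$. Unless $\mathcal{NP}=\mathcal{ZPP}$, neither the cost nor the mean cost can be approximated within $\alpha_k-\varepsilon$ in polynomial time on $\beta$-returnable networks with $k$ scenarios. For $\beta=1$, this holds on two-way networks.*

*Proof.* Choose $r$ with $(\alpha_k-\varepsilon)(1+2/r)<(1-\delta)\alpha_k$, and choose $\eta$ according to Lemma 5. Given an instance from Theorem 3, build the lattice instance with a random wiring and run the assumed approximation algorithm. Accept if it returns a robust flow of value less than $(1-\delta)\alpha_kN$.

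By Lemma 2, we always accept if some labeling strongly satisfies all constraints. By Lemmas 5 and 6, we reject an $\eta$-sound instance with probability at least $1/2$. Thus $\mathcal{NP}\subseteq\mathrm{co}\mathcal{RP}$, which implies $\mathcal{NP}=\mathcal{ZPP}$. ∎

Since $\alpha_k$ tends to $2+\beta$, we obtain the optimality of Algorithm 1.

**Corollary 1.** *Unless $\mathcal{NP}=\mathcal{ZPP}$, the best constant approximation factor for the RobT≡ problem is $2+\beta$ on $\beta$-returnable networks and $3$ on two-way networks.*

The construction also gives an unconditional result.

**Corollary 2.** *On $\beta$-returnable networks, the supremum of the ratio between the integral and the fractional optimum is $2+\beta$. On two-way networks, it is $3$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $r$ variables and $\Sigma=R=\mathbb Z_M$. For every $j\in\mathbb Z_M^r$, introduce a constraint with $\pi_{j,i}(\sigma)=\sigma+j_i$. Every labeling weakly satisfies at most a fraction $\binom r2/M$ of the constraints. For large $M$, a good wiring therefore exists by Lemma 5. By Lemma 6, the integral optimum is then at least $(1-\delta)\alpha_kN$.

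On the other hand, we may use every copy of every gadget as in Lemma 2, scaled by $1/M$. All maps $\pi_{j,i}$ are bijections, so every hub receives and emits $n/M$ units. This is a fractional robust flow with cost at most $(1+2/r)N$. Letting $r$ and then $k$ grow proves the claim. ∎

## 6 Conclusion

We asked how well the RobT≡ problem can be solved when goods can be returned. On $\beta$-returnable networks, feasibility is decidable in polynomial time, and the approximation threshold is $2+\beta$. For a unique source and a unique sink, the threshold is $(3+\beta)/2$ and is attained with six shortest path computations. For the mean cost of $k$ scenarios, it is $\alpha_k$. These thresholds grow linearly in $\beta$, in line with the inapproximability on acyclic digraphs that follows from [3].

Two questions remain open. For the maximum cost with arbitrary balances and a fixed number $k$ of scenarios, our results only place the threshold between $\alpha_k$ and $2+\beta$. Moreover, the reduction for $k\ge3$ is randomized, and we have not shown that $\mathcal P\ne\mathcal{NP}$ suffices in Theorem 5.

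## References

1. H.-J. Bandelt, Y. Crama, F. C. R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Applied Mathematics* 49 (1994), 25–50.
2. C. Büsing, A. M. C. A. Koster, S. Schmitz. Robust minimum cost flow problem under consistent flow constraints. *Annals of Operations Research* 312 (2022), 691–722.
3. C. Büsing, A. M. C. A. Koster, S. Schmitz. Robust transshipment problem under consistent flow constraints. *Networks* 83 (2024), 53–82. arXiv:2208.13487.
4. M. Dinitz, G. Kortsarz, R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ACM Transactions on Algorithms* 12 (2016).
5. O. El Housni, V. Goyal, D. Shmoys. On the power of static assignment policies for robust facility location problems. arXiv:2011.04925.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45 (1998), 634–652.
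7. A. Foussoul, V. Goyal. Distributionally robust newsvendor on a metric. arXiv:2410.12134.
8. A. Gupta, M. Pál, R. Ravi, A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. *STOC* 2004.
9. A. Kasperski, P. Zieliński. On the approximability of minmax (regret) network optimization problems. arXiv:0804.0396.
10. C. A. Meyers, A. S. Schulz. Integer equal flows. *Operations Research Letters* 37 (2009), 245–249.
11. S. Sahni. Computationally related problems. *SIAM Journal on Computing* 3 (1974), 262–279.

## Appendix A

*Proof of Lemma 4.* For $i\in[r]$ and $\rho\in R$, let $E(i,\rho)$ be the set of short edges of $Q_{j,i}$ in the copies $\sigma$ with $\pi_{j,i}(\sigma)=\rho$. Let $F(i,\rho)$ and $B(i,\rho)$ be the sums of $f^\lambda(e)^+$ and of $f^\lambda(e)^-$ over $E(i,\rho)$. Set $g(i,\rho)=F(i,\rho)-B(i,\rho)$. Let $g(0,\rho)$ be the net flow on the link from $s_j$ to $h_{j,0,\rho}$, so that $\sum_\rho g(0,\rho)=\theta_j$.

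For $i\in[r]$, consider the hub $h_{j,i-1,\rho}$ together with all cube points linked to it. This vertex set has balance zero. Apart from the flow on long edges, it receives $g(i-1,\rho)$ units and emits $g(i,\rho)$ units. These sets are pairwise disjoint, and every long edge has at most one end in the cubes of column $j$. Hence,
$$\sum_{\rho\in R}\sum_{i=1}^r|g(i,\rho)-g(i-1,\rho)|\le\xi_j .$$
For every map $\iota:R\to[r]$, it follows that
$$\sum_\rho F(\iota(\rho),\rho)\le\theta_j+\xi_j+\sum_\rho B(\iota(\rho),\rho). \tag{3}$$

The left-hand side of (3) is non-negative, which proves statement 1.

If column $j$ is not $S$-agreeing, then for each $\rho$ there is at most one $i$ for which $S$ meets $E(i,\rho)$. Choose $\iota(\rho)$ to be this index whenever it exists. The left-hand side of (3) is then at least $F_j$, which proves statement 2.

Summing (3) over the $r$ constant maps $\iota$ proves statement 3. ∎

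## Appendix B

*Proof of Lemma 5.* We first count the anchored sets, which do not depend on the wiring. Since $L\ge2k|\Sigma|$, the number of edges at terminals in all copies of all gadgets is
$$|U|\,|\Sigma|\cdot2(k-1)L^{k-2}\le N .$$
An anchored set $S$ can be encoded as follows. Record one bit for each edge at a terminal. Then explore $S$ from the terminals in a fixed order, and record $k$ bits for the $k$ edges at every inner point reached. At most $|S|$ inner points are reached, because each component of $S$ contains a terminal. Thus, there are at most $2^{(1+k\kappa)N}$ anchored sets with $|S|\le\kappa N$.

Fix such a set $S$, and let $H=\kappa r^2n$. The lists of all cubes have total size at most $|S|\le\kappa rnm$. Hence, at most $m/r$ cubes have a list with more than $H$ labels. We replace these lists by empty ones. Under any wiring, this affects at most $m/r$ columns. It remains to bound the probability that at least $m/r$ columns agree with respect to the reduced lists.

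Consider first the model in which all cubes $Q_{j,i}$ are drawn uniformly and independently. Let $p_j$ be the probability that column $j$ agrees in this model. To bound these probabilities, define a random labeling. Each variable independently picks a uniformly random cube and then a uniformly random label from the reduced list of that cube. If the list is empty, it picks an arbitrary label.

The variables of a constraint $j$ are distinct, so this labeling weakly satisfies $j$ with probability at least $p_j/H^2$. Soundness gives
$$\sum_jp_j\le H^2\eta m .$$
The columns are independent in this model. With $\tau=\lceil m/r\rceil$, the probability that at least $\tau$ of them agree is at most
$$\frac{(\sum_jp_j)^\tau}{\tau!}\le(3rH^2\eta)^{m/r},$$
provided that $3rH^2\eta\le1$.

A uniformly random wiring arises from the independent model by conditioning on the event that the choices form a bijection for every variable. This event has probability
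$$(Y!/Y^Y)^{|U|}\ge3^{-Y|U|}=3^{-rm}.$$
By the union bound over all sets $S$, the probability that the wiring is not good is at most
$$\Big(2^{(1+k\kappa)rn}\cdot3^r\cdot(3rH^2\eta)^{1/r}\Big)^m .$$
The numbers $\kappa$, $n$, and $H$ depend only on $k$, $\beta$, and $r$. We can therefore choose $\eta$, depending only on these three parameters, such that the expression in parentheses is at most $1/2$. ∎
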